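\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\nin}{\noindent}
\newcommand{\p}{{\bf p}}
\newcommand{\x}{{\bf x}}
\newcommand{\e}{{\bf e}}
\newcommand{\EE}{\mathbb{E}\,}

\title{Nonstationary queues: A short proof of the Granovsky--Zeifman
theorem on the rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction.}

\nin When the arrival and service rates of a queue vary in time, the
distribution of its length can seldom be written down. One therefore asks
how fast the queue forgets its initial state, and whether its time averages
settle down. Granovsky and Zeifman \cite{gz} studied both questions for birth
and death processes with intensities $\lambda_na(t)$ and $\mu_nb(t)$. Here
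$a$ and $b$ are asymptotically periodic, and the sequences $\lambda_n$,
$\mu_n$ are finite or have positive limits. Their main result, Theorem~1 of
\cite{gz}, gives conditions under which such a process is weakly ergodic with
an explicit exponential rate, and is quasi-ergodic. (All references to
\cite{gz} are to the arXiv version.)

\nin Several ways of proving estimates of this kind are known. The method of
\cite{gz}, due to Zeifman (see \cite{z95}), eliminates one unknown from the
Kolmogorov system and conjugates the reduced system by a triangular matrix. It
then bounds the Cauchy operator by means of the logarithmic norm in a Banach
space \cite{dk}. In the later variant \cite{zskk} the last step is replaced by
termwise differentiation of the weighted norm of a solution, which requires
control of the series involved. The two further methods in \cite{three} are
developed there for finite state spaces. For homogeneous processes the
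corresponding contraction was obtained by coupling by Chen \cite{chen} and
Joulin \cite{jou}. Chafa\"{\i} and Joulin \cite{cj} derived it from an
intertwining with the Feynman--Kac semigroup of an auxiliary process. Time
averages were studied in \cite{zlo} for periodic rates, and in \cite{oc} for
Markov processes that are asymptotically periodic with one period, under
Lyapunov and minorization conditions.

\nin The aim of this paper is a simpler proof of the whole theorem. The idea
is to put all the dependence on time into two Poisson clocks, one for arrivals
and one for services. Each ring of a clock applies a fixed bidiagonal
stochastic matrix. By the triangle inequality, an arrival ring multiplies a
weighted distance between two distributions by at most $1+\xi$, and a service
ring by at most $1-\eta$, for suitable constants $\xi$, $\eta$. The estimate
of the theorem is then the generating function of the two numbers of rings.
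The proof needs no reduced system, logarithmic norm, coupling or Feynman--Kac
formula. No norm is differentiated, and the unbounded weights enter only sums
of nonnegative terms, so an infinite state space takes no extra work.

\nin The tools are classical. The weighted distance and the choice of the
weights come from \cite{z95}, \cite{gz}. The representation by clocks is a
form of uniformization \cite{jen}, \cite{vd}. Bounding a weighted distance one
step at a time is familiar from path coupling and discrete Ricci curvature
\cite{bd}, \cite{oll}. Our contribution is to uniformize arrivals and services
separately, which reduces the nonhomogeneous estimate to two inequalities in
which time does not appear.

\nin Quasi-ergodicity is asserted in \cite{gz} without an argument. We prove
it for arbitrary periods of $a$ and $b$, commensurable or not, by comparison
with a queue that was empty a fixed time ago. This comparison is in the spirit
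of Loynes \cite{loy}. We also obtain the constant $2/g$ in place of the
constant $4/g$ of \cite{gz}, after correcting a misprint in the definition of
$g$ (Remark~\ref{rg}).

\section{Preliminaries.}

\nin Let $X(t)$, $t\ge0$, be a birth and death process (BDP) on
$E=\{0,1,\ldots,N\}$, $1\le N\le\infty$, with birth and death intensities
\[
\lambda_n(t)=\lambda_na(t),\qquad \mu_n(t)=\mu_nb(t),\qquad n\in E .
\]
Write $\tilde E=\{k:0\le k<N\}$. The standing assumptions are those of
\cite{gz}. First, $\mu_0=0$ and $\lambda_k,\mu_{k+1}>0$ for $k\in\tilde E$. If
$N=\infty$, then $\lambda_n\to\lambda>0$ and $\mu_n\to\mu>0$, both limits
being finite. If $N<\infty$, then $\lambda_N=0$, and we put
$\lambda=\lambda_{N-1}$, $\mu=\mu_N$. Second, the basic functions $a$, $b$ are
nonnegative and locally integrable, and
\[
a=a_1+a_2,\qquad b=b_1+b_2,\qquad
\lim_{t\to\infty}\big(|a_2(t)|+|b_2(t)|\big)=0,
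\]
where $a_1$ has period $T_1$ and $b_1$ has period $T_2$. Being uniform limits
of translates of $a$ and $b$, the functions $a_1$, $b_1$ are also nonnegative
and locally integrable. Their means over a period are denoted by $a_m$, $b_m$.

\nin Let $\|\cdot\|$ be the $l_1$-norm, $\Omega$ the set of probability
vectors on $E$, and $\e_n$ the unit mass at $n$. The column $\p(t)$ of state
probabilities is the absolutely continuous solution in $l_1$ of the forward
Kolmogorov system
\begin{equation}
\frac{d\p}{dt}=A(t)\p . \label{kol}
\end{equation}
Since $\|A(t)\|$ is locally integrable, the solution is determined by its
initial value. We write $\p(t)=U(t,s)\p(s)$, $0\le s\le t$.

\begin{definition}
The process is {\bf weakly ergodic} if $\|\p^{(1)}(t)-\p^{(2)}(t)\|\to0$ as
$t\to\infty$ for any two initial distributions. It is {\bf quasi-ergodic} if
there is $\tilde\pi\in\Omega$ such that
$\big\|t^{-1}\int_0^t\p(u)\,du-\tilde\pi\big\|\to0$ for every initial
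distribution.
\end{definition}

\nin Dividing all $\lambda_n$, $\mu_n$ by a constant and multiplying $a$, $b$
by it changes neither the process nor the hypotheses and conclusions of
Theorem~\ref{main} below. So we may and do assume that $\lambda_n,\mu_n\le1$.
Then
\[
\Lambda\e_n=(1-\lambda_n)\e_n+\lambda_n\e_{n+1},\qquad
M\e_n=(1-\mu_n)\e_n+\mu_n\e_{n-1}
\]
define two stochastic matrices, and
\begin{equation}
A(t)=a(t)(\Lambda-I)+b(t)(M-I). \label{split}
\end{equation}
Take two independent Poisson processes (the clocks) with intensities $a$ and
$b$. Let $W(t,s)$ be the product that has a factor $\Lambda$ for each ring of
the first clock in $(s,t]$ and a factor $M$ for each ring of the second, later
rings standing to the left. Then
\begin{equation}
U(t,s)=\EE W(t,s). \label{clock}
\end{equation}
Indeed, conditioning on the last ring gives
\[
\EE W(t,s)=e^{-\int_s^t(a+b)}I+\int_s^te^{-\int_u^t(a+b)}
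\big(a(u)\Lambda+b(u)M\big)\,\EE W(u,s)\,du,
\]
which is an integral form of (\ref{kol}).

\nin Given positive numbers $\delta_k$, $1\le k<N$, put $d_0=1$ and
\[
d_k=\delta_1\cdots\delta_k,\qquad g=\inf_{k\in\tilde E}d_k,\qquad
q_i=d_0+\ldots+d_{i-1}.
\]
By convention $d_{-1}=0$, and $d_N=0$ if $N<\infty$. As in \cite{gz}, let
\begin{equation}
\alpha_k(t)=\Big(\mu_{k+1}-\frac{d_{k-1}}{d_k}\mu_k\Big)b(t)
-\Big(\frac{d_{k+1}}{d_k}\lambda_{k+1}-\lambda_k\Big)a(t),\qquad
\underline\alpha(t)=\inf_{k\in\tilde E}\alpha_k(t). \label{alpha}
\end{equation}
For $\x\in l_1$ with $\sum_ix_i=0$, define the tails $y_k$ and the weighted
norm by
\[
y_k=\sum_{i>k}x_i,\qquad \|\x\|_{1D}=\sum_{k\in\tilde E}d_k|y_k|\le\infty .
\]
Here $y_{-1}=0$, $y_N=0$ if $N<\infty$, and $x_k=y_{k-1}-y_k$. Hence the
triangle inequality gives
\begin{equation}
\frac g2\,\|\x\|\le\|\x\|_{1D}\le\sum_{i\ge1}q_i|x_i|. \label{norms}
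\end{equation}

\begin{proposition}\label{key}
Let $\xi,\eta\ge0$ satisfy
\begin{equation}
\lambda_{k+1}d_{k+1}\le(\lambda_k+\xi)d_k,\qquad
\mu_kd_{k-1}\le(\mu_{k+1}-\eta)d_k,\qquad k\in\tilde E. \label{w}
\end{equation}
Then for every $\x\in l_1$ with zero sum and $0\le s\le t$,
\[
\|U(t,s)\x\|_{1D}\le e^{\int_s^t(\xi a(u)-\eta b(u))\,du}\,\|\x\|_{1D}.
\]
\end{proposition}

\nin{\bf Proof.} We may assume that $\|\x\|_{1D}<\infty$. Note that
$\eta\le\mu_1\le1$, by (\ref{w}) with $k=0$. The matrix $\Lambda$ moves the
mass $\lambda_kx_k$ from $k$ to $k+1$, and $M$ moves the mass
$\mu_{k+1}x_{k+1}$ from $k+1$ to $k$. So the $k$-th tails of $\Lambda\x$ and
$M\x$ are, respectively,
\[
(1-\lambda_k)y_k+\lambda_ky_{k-1}\qquad\mbox{and}\qquad
(1-\mu_{k+1})y_k+\mu_{k+1}y_{k+1}.
\]
All coefficients are nonnegative. Collecting the terms with $|y_k|$ and using
(\ref{w}), we get
\begin{align*}
\|\Lambda\x\|_{1D}&\le\sum_{k\in\tilde E}
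\big((1-\lambda_k)d_k+\lambda_{k+1}d_{k+1}\big)|y_k|\le(1+\xi)\|\x\|_{1D},\\
\|M\x\|_{1D}&\le\sum_{k\in\tilde E}
\big((1-\mu_{k+1})d_k+\mu_kd_{k-1}\big)|y_k|\le(1-\eta)\|\x\|_{1D}.
\end{align*}
Both matrices preserve zero sums, so these bounds can be iterated. The numbers
$\nu_a$, $\nu_b$ of factors $\Lambda$, $M$ in $W(t,s)$ are independent Poisson
variables with means $\int_s^ta$ and $\int_s^tb$. Therefore, by (\ref{clock}),
\[
\|U(t,s)\x\|_{1D}\le\EE\big[(1+\xi)^{\nu_a}(1-\eta)^{\nu_b}\big]\,\|\x\|_{1D}
=e^{\xi\int_s^ta-\eta\int_s^tb}\,\|\x\|_{1D}.\qquad\Box
\]

\nin In Section 3 the theorem is deduced from Proposition~\ref{key}. Section 4
applies it to the single server queue.

\section{Quasi-ergodic BDP}

\nin For $\Delta>1$ and $1\le k<N$ put
\[
f_k=\frac{\Delta\lambda\mu_{k+1}-\lambda_{k-1}\mu+
\sqrt{(\Delta\lambda\mu_{k+1}-\lambda_{k-1}\mu)^2+
4\Delta\lambda\mu(\lambda_{k-1}\mu_{k+1}-\lambda_k\mu_k)}}{2\Delta\lambda\mu}.
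\]
The index $k=0$, which is also listed in \cite{gz} and involves the undefined
$\lambda_{-1}$, is not needed.

\begin{theorem}[Granovsky and Zeifman]\label{main}
Suppose that the standing assumptions hold and that, for some $\Delta>1$,

\nin a) $\lambda_{k-1}\mu_{k+1}-\lambda_k\mu_k\ge0$ for $1\le k<N$;

\nin b) $\mu b_m-\Delta\lambda a_m>0$;

\nin c) $f:=\inf_{1\le k<N}f_k>0$.

\nin Take any $c\in(0,1)$ with $c\le f$ and $c<\mu_{k+1}/\mu$, $k\in\tilde E$.
Then there are positive numbers $\delta_k$, with $\liminf\delta_k>1$ if
$N=\infty$, for which the following statements hold.

\nin (i) For all $t\ge0$,
\[
\underline\alpha(t)\ge l(t):=c\big(\mu b(t)-\Delta\lambda a(t)\big).
\]

\nin (ii) The BDP is weakly ergodic. For any two solutions of (\ref{kol}) in
$\Omega$ and $0\le s\le t$,
\begin{align}
\|\p^{(1)}(t)-\p^{(2)}(t)\|_{1D}&\le e^{-\int_s^tl(u)\,du}\,
\|\p^{(1)}(s)-\p^{(2)}(s)\|_{1D}, \label{b1}\\
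\|\p^{(1)}(t)-\p^{(2)}(t)\|&\le\frac2g\,e^{-\int_s^tl(u)\,du}
\sum_{i\ge1}q_i\big|p_i^{(1)}(s)-p_i^{(2)}(s)\big|. \label{b2}
\end{align}

\nin (iii) The BDP is quasi-ergodic.
\end{theorem}

\nin{\bf Proof.} (i) The concave quadratic
\[
\varphi_k(z)=(\lambda_{k-1}+z\Delta\lambda)(\mu_{k+1}-z\mu)-\lambda_k\mu_k
\]
is nonnegative at $0$ by a), and vanishes at $f_k$. As $0<c\le f_k$, we have
$\varphi_k(c)\ge0$. Put
\[
\xi=c\Delta\lambda,\qquad\eta=c\mu,\qquad
\delta_k=\frac{\lambda_{k-1}+\xi}{\lambda_k}.
\]
The first inequality in (\ref{w}) is an equality for $k<N-1$, and is trivial
for $k=N-1$. The second is $\varphi_k(c)\ge0$ for $k\ge1$, and is
$c\mu\le\mu_1$ for $k=0$. So (\ref{w}) holds, and (\ref{alpha}) gives
$\alpha_k\ge\eta b-\xi a=l$. If $N=\infty$, then $\delta_k\to1+c\Delta>1$. In
particular $g>0$ for every $N$.

\medskip
\nin (ii) Proposition~\ref{key} gives (\ref{b1}), and then (\ref{norms}) gives
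(\ref{b2}). The integrals of $a_1-a_m$ and $b_1-b_m$ over intervals are
bounded, while $a_2$, $b_2$ are locally integrable and tend to $0$. Hence, by
b), there are $\gamma>0$ and $C<\infty$ such that
\begin{equation}
e^{-\int_s^tl(u)\,du}\le Ce^{-\gamma(t-s)},\qquad
\int_s^{s+1}a(u)\,du\le C,\qquad 0\le s\le t. \label{exp}
\end{equation}
Thus $\|U(t,0)(\e_i-\e_0)\|\to0$ for each $i$, by (\ref{b2}). These norms are
at most $2$. So for any $\p(0)\in\Omega$, dominated convergence yields
\[
\|\p(t)-U(t,0)\e_0\|\le\sum_ip_i(0)\,\|U(t,0)(\e_i-\e_0)\|\to0 .
\]
This proves weak ergodicity.

\medskip
\nin (iii) By (ii) it suffices to treat $\p(0)=\e_0$. We show that for large
$t$ the vector $\p(t)$ is close to a trigonometric polynomial.

\nin Let $\tilde A$ and $\tilde\p$, with $\tilde\p(0)=\e_0$, correspond to
another pair of basic functions $\tilde a$, $\tilde b$. By variation of
constants,
\begin{equation}
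\p(t)-\tilde\p(t)=\int_0^tU(t,u)\big(A(u)-\tilde A(u)\big)\tilde\p(u)\,du .
\label{var}
\end{equation}
By (\ref{split}), the norm of the integrand is at most
$2|a(u)-\tilde a(u)|+2|b(u)-\tilde b(u)|$. Both facts hold for any two pairs of
nonnegative locally integrable functions.

\nin Fix $R>0$. Let $F(\sigma,\tau)\in\Omega$ be the distribution at time $R$
of the process that starts from $0$ and has basic functions
$a_1(\sigma+\cdot)$, $b_1(\tau+\cdot)$. Then $F$ has period $T_1$ in $\sigma$
and $T_2$ in $\tau$. It is continuous, by (\ref{var}) and the continuity of
translation in $L^1$.

\nin Now take $(\tilde a,\tilde b)=(0,0)$ before time $s$ and
$(\tilde a,\tilde b)=(a_1,b_1)$ from time $s$ on. Then $\tilde\p(u)=\e_0$ for
$u\le s$, and $\tilde\p(s+R)=F(s,s)$. Since
$A(u)\e_0=\lambda_0a(u)(\e_1-\e_0)$ and $q_1=1$, it follows from (\ref{var})
and (\ref{b2}) that
\[
\|\p(s+R)-F(s,s)\|\le\frac{2\lambda_0}g\int_0^sa(u)\,e^{-\int_u^{s+R}l}\,du
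+2\int_s^{s+R}\big(|a_2(u)|+|b_2(u)|\big)\,du .
\]
By (\ref{exp}), the first term is at most $Ke^{-\gamma R}$, where
$K=2\lambda_0C^2/\big(g(1-e^{-\gamma})\big)$. The second tends to $0$ as
$s\to\infty$.

\nin The coordinates of $F$ are nonnegative continuous functions on a torus
with sum $1$, so their series converges uniformly by Dini's theorem. Applying
the Weierstrass theorem to finitely many coordinates, we approximate $F$
uniformly in $l_1$, within $e^{-\gamma R}$, by a trigonometric polynomial in
$\sigma,\tau$. Its restriction to the diagonal is a finite sum
$Q(s)=\sum_j{\bf v}_je^{{\rm i}\omega_js}$ with real $\omega_j$, and
\[
\limsup_{s\to\infty}\|\p(s+R)-Q(s)\|\le(K+1)e^{-\gamma R}.
\]
The time averages of $Q$ converge. A shift of $\p$ by $R$ changes the average
$\bar\p(t)=t^{-1}\int_0^t\p(u)\,du$ by at most $2R/t$ in norm. Hence
\[
\limsup_{t,t'\to\infty}\|\bar\p(t)-\bar\p(t')\|\le2(K+1)e^{-\gamma R}.
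\]
As $R$ is arbitrary, $\bar\p(t)$ converges in $l_1$. The limit $\tilde\pi$
belongs to the closed set $\Omega$.\hfill$\Box$

\begin{remark}
In \cite{gz} each $\delta_k$ may be any point of the interval
\[
\Big[\frac{\mu_k}{\mu_{k+1}-c\mu},\
\frac{\lambda_{k-1}+c\Delta\lambda}{\lambda_k}\Big].
\]
We took the right endpoint. Every such choice satisfies (\ref{w}), and has
$\liminf\delta_k\ge1/(1-c)$ if $N=\infty$. So the proof covers all of them.
\end{remark}

\section{$M_t/M_t/1$ queue}

\nin Here $N=\infty$ and $\lambda_k=\mu_{k+1}=1$ for $k\ge0$, so that
$f_k=1-1/\Delta$. The choice $c=1-1/\Delta$ gives $\delta_k=\Delta$ and $g=1$.
Let $\rho=a_m/b_m$ and $\Delta=\rho^{-1/2}$. Then Theorem~\ref{main} yields
Proposition 1 of \cite{gz} with the constant halved.

\begin{proposition}
Let $a$, $b$ satisfy the standing assumptions, with $0<a_m<b_m$. Then the
$M_t/M_t/1$ queue is weakly ergodic and quasi-ergodic, and for $0\le s\le t$
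\[
\|\p^{(1)}(t)-\p^{(2)}(t)\|\le2e^{-\int_s^tl(u)\,du}\sum_{i\ge1}
\Big(\sum_{k=0}^{i-1}\rho^{-k/2}\Big)\big|p_i^{(1)}(s)-p_i^{(2)}(s)\big|,
\]
where $l(t)=(1-\rho^{1/2})\big(b(t)-\rho^{-1/2}a(t)\big)$.
\end{proposition}

\nin Equality holds for $t=s$, $\p^{(1)}(s)=\e_0$, $\p^{(2)}(s)=\e_1$, so the
constant $2$ cannot be lowered.

\begin{remark}\label{rg}
The definition of $g$ is printed in \cite{gz} as $\inf_{k>0}d_k$, but the
examples there include $d_0=1$ in the infimum, as we do. This is necessary.
Consider the present queue with $a\equiv0$, $b\equiv1$, $\Delta=4$, $c=3/4$.
Statement (i) forces $\delta_k\ge4$ for all $k\ge1$. With $d_0$ omitted from
$g$, the bound with constant $4/g$ would give $2=\|\e_0-\e_1\|\le1$ at $t=s$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bd} R. Bubley and M. Dyer, Path coupling: a technique for proving
rapid mixing in Markov chains, Proc. 38th IEEE Symp. on Foundations of
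Computer Science (1997), 223--231.

\bibitem{cj} D. Chafa\"{\i} and A. Joulin, Intertwining and commutation
relations for birth--death processes, Bernoulli 19 (2013), 1855--1879.

\bibitem{chen} M.-F. Chen, Estimation of spectral gap for Markov chains, Acta
Math. Sinica 12 (1996), 337--360.

\bibitem{dk} Ju. L. Daleckij and M. G. Krein, Stability of Solutions of
Differential Equations in Banach Space, Amer. Math. Soc., Providence, 1974.

\bibitem{vd} N. M. van Dijk, Uniformization for nonhomogeneous Markov chains,
Oper. Res. Lett. 12 (1992), 283--291.

\bibitem{gz} B. L. Granovsky and A. Zeifman, Nonstationary queues: estimation
of the rate of convergence, Queueing Syst. 46 (2004), 363--388;
arXiv:math/0311142.

\bibitem{jen} A. Jensen, Markoff chains as an aid in the study of Markoff
processes, Skand. Aktuarietidskr. 36 (1953), 87--91.

\bibitem{jou} A. Joulin, A new Poisson-type deviation inequality for Markov
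jump processes with positive Wasserstein curvature, Bernoulli 15 (2009),
532--549.

\bibitem{loy} R. M. Loynes, The stability of a queue with non-independent
inter-arrival and service times, Proc. Cambridge Philos. Soc. 58 (1962),
497--520.

\bibitem{oc} W. O\c{c}afrain, An ergodic theorem for asymptotically periodic
time-inhomogeneous Markov processes, with application to quasi-stationarity
with moving boundaries, arXiv:2010.05483.

\bibitem{oll} Y. Ollivier, Ricci curvature of Markov chains on metric spaces,
J. Funct. Anal. 256 (2009), 810--864.

\bibitem{z95} A. I. Zeifman, Upper and lower bounds on the rate of convergence
for nonhomogeneous birth and death processes, Stoch. Proc. Appl. 59 (1995),
157--173.

\bibitem{zlo} A. Zeifman, S. Leorato, E. Orsingher, Ya. Satin and G. Shilova,
Some universal limits for nonhomogeneous birth and death processes, Queueing
Syst. 52 (2006), 139--151.

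\bibitem{zskk} A. I. Zeifman, Y. A. Satin, K. M. Kiseleva and V. Yu. Korolev,
On the rate of convergence for a characteristic of multidimensional
birth-death process, arXiv:1810.05816.

\bibitem{three} A. Zeifman, Y. Satin, A. Kryukova, R. Razumchik, K. Kiseleva
and G. Shilova, On the three methods for bounding the rate of convergence for
some continuous-time Markov chains, arXiv:1911.04086.

\end{thebibliography}

\end{document}
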